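\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\LICC}{\mathrm{LICC}}
\newcommand{\LQICC}{\mathrm{LQICC}}
\newcommand{\SI}{\mathrm{SI}}
\newcommand{\SQI}{\mathrm{SQI}}
\newcommand{\QIP}{\mathrm{QIP}}

\title{\Large\textbf{Unbounded Separations in the Hierarchy of\\ Assisted Coherence Distillation}}
\author{Claude}
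\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the standard classes of free operations for assisted coherence distillation, which share one asymptotic rate on pure states, can differ by unbounded factors on mixed states. Their rates are known to be ordered as $\LICC\le\LQICC\le\SI=\SQI\le\QIP$, the last being the quantum-incoherent relative entropy. For each of these three inequalities and each $\delta\in(0,1)$, we construct a full-rank separable state, of finite dimension depending on $\delta$, from which the stronger class distills at least $1-\delta$ coherent bits per copy and the weaker class at most $\delta$. The converses cover collective operations and any number of communication rounds. This settles a problem of Streltsov, Rana, Bera and Lewenstein, and refutes the conjecture that the first four classes are equally powerful. It also shows that the equivalence between assisted distillation and randomness extraction, proved for $\QIP$ by Hayashi, Fang and Wang, fails at first order for each of the other four classes. We obtain the same separation between $r$ and $r+1$ messages for every $r\ge1$. The main tool is a method for bounding the coherence that an interactive protocol spends on each copy, even when it borrows coherence from the other copies.
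\end{abstract}

\tableofcontents

\section{Introduction}

A resource theory often comes with several classes of free operations. The small classes describe what can be done in a laboratory, and the large ones admit closed formulas. One therefore wants to know whether the choice of class matters when many copies of a state are available. For coherence distillation by one party, incoherent operations (IO) and maximally incoherent operations (MIO) achieve the same rate~\cite{WY16}, and Hayashi, Fang and Wang proved that they even agree at second order~\cite{HFW21}. This paper shows that the situation changes completely once a second party assists.

\paragraph{Assisted coherence distillation}
In the task introduced by Chitambar \textit{et al.}~\cite{CSR16}, Alice and Bob share copies of $\rho_{AB}$ and try to produce coherent bits in Bob's laboratory. Streltsov \textit{et al.}~\cite{SRBL17} compared four classes of operations, recalled in Section~\ref{sec:classes}. Together with the largest class $\QIP$, whose rate was found in~\cite{HFW21}, they satisfy
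\begin{equation}\label{eq:chain}
C^\infty_{\LICC}(\rho)\le C^\infty_{\LQICC}(\rho)\le C^\infty_{\SI}(\rho)=C^\infty_{\SQI}(\rho)\le C^\infty_{\QIP}(\rho)=D(\rho\|\Delta_B(\rho)).
\end{equation}
The chain collapses for pure states and for states maximally correlated in the incoherent basis. Whether its inequalities can be strict was left open in~\cite{SRBL17}. The first one was singled out there: does Bob gain anything if his assistant may use coherent operations?

The available evidence pointed towards a partial collapse. Wang, Yue and Qin~\cite{WYQ17} reported a gap below the relative entropy for Werner states, and conjectured that the first four rates coincide for all states. Yamasaki, Vijayan and Hsieh~\cite{YVH21} separated various classes as sets of maps. They also found a one-shot gap in assisted distillation which disappears asymptotically. We prove that all three inequalities in~\eqref{eq:chain} can be strict, with unbounded ratio. The first two are the main contribution. The third has a short proof, and we do not claim the mere existence of a gap there as new.

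\paragraph{Assisted randomness extraction}
Hayashi, Fang and Wang showed that assisted distillation under $\QIP$ is exactly equivalent to a randomness extraction task. They asked whether this holds for the other classes~\cite[Appendix B]{HFW21}. Their extraction rate is $D(\rho\|\Delta_B(\rho))$ for all five classes, so a positive answer would have collapsed~\eqref{eq:chain}. The answer is negative for each of the four remaining classes.

\paragraph{The difficulty and the method}
Relative entropy of coherence, applied only to the input and output of a protocol, cannot separate the first four classes, because it is also monotone under $\SI$. Reducing to a single copy does not suffice either. The other copies carry coherence, and a party who borrows it can perform coherent operations on the copy under study.

Our states require one party to make a first measurement, announce its result, and preserve a large quantum system until the other party asks a second question. We add white noise and regard a noisy copy as a random incoherent basis state whose identity is known to a referee. The first measurement turns such a decoy into a highly coherent state. The referee forgets each decoy at the moment when it has been measured. The resulting losses of coherence add up along the protocol, whatever the order in which the copies are processed. Their sum cannot exceed the coherence present at the start.

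Several ingredients are borrowed. We use information locking~\cite{DHL04,HLSW04,FHS13}, guessing with post-measurement information~\cite{BWW08}, and the uncertainty of anticommuting observables~\cite{WW08}. Embedding one copy among locally prepared ones is a standard direct-sum argument~\cite{DLT02,BJKS04}. The decoys are suggested by quantum key distribution~\cite{Hwa03}, although here they occur only in the analysis.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Rate $\le\delta$}&\textbf{Rate $\ge1-\delta$}&\textbf{Obstruction}&\textbf{Reference}\\
\midrule
$\LQICC$, $r$ messages&$\LICC$, $r+1$ messages&a chain of locks&Section~\ref{sec:rounds}\\
$\LICC$&$\LQICC$&Alice's coherence budget&Section~\ref{sec:middle}\\
$\LQICC$&$\SI$&Bob's coherence budget&Section~\ref{sec:middle}\\
$\SQI$&$\QIP$&partial transposition&Section~\ref{sec:top}\\
\bottomrule
\end{tabular}
\caption{The separations of Theorem~\ref{thm:main}. Each row uses its own state, whose dimension depends on $\delta$ (and on $r$ in the first row).}
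\label{tab}
\end{table}

\paragraph{Outline and main contributions}
Table~\ref{tab} collects the results.
\begin{itemize}
\item Section~\ref{sec:hierarchy} defines the task and states the main theorem, whose converse bounds hold at every block length and every error below one.
\item Section~\ref{sec:reduction} constructs a family of separable states and bounds their distillable coherence by a single-copy guessing probability.
\item Section~\ref{sec:separations} derives the four separations.
\item Section~\ref{sec:stopped} proves the estimate on incoherent interactive protocols that underlies the two middle separations.
\end{itemize}

\section{Preliminaries}

Every system is finite dimensional and has a reference basis. Logarithms are binary, $h$ is the binary entropy, and $\pi$ is the maximally mixed state. The map $\Delta$ dephases in the reference basis, and $\ket{\Psi_M}=M^{-1/2}\sum_{j=1}^M\ket j$. For positive operators, normalized or not, put $D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$. With $H$ the von Neumann entropy, the relative entropy of coherence is~\cite{BCP14}
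\[
C_r(\rho)=H(\Delta(\rho))-H(\rho)=\min_{\sigma\text{ diagonal state}}D(\rho\|\sigma).
\]
For a state with a classical register, $C_r$ is the average of its conditional values.

A Kraus operator is \emph{incoherent} if it maps each basis vector to a multiple of a basis vector. Measuring a register in any basis and discarding it is incoherent, since the Kraus operators are $\bra e\ox\one$. An instrument is \emph{maximally incoherent} if each of its completely positive maps sends diagonal operators to diagonal operators. By data processing, such an instrument cannot increase $C_r$ on average. Incoherent operations distill coherent bits from $\rho$ at rate $C_r(\rho)$~\cite{WY16}.

Suppose that $\bra{\Psi_M}\omega\ket{\Psi_M}\ge1-\ve^2$ and that $\sigma$ is a diagonal state. Let $p_\omega,p_\sigma$ be their outcome laws in the Fourier basis. Since $\bra{\Psi_M}\sigma\ket{\Psi_M}=1/M$,
\begin{equation}\label{eq:test}
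D(p_\omega\|p_\sigma)\ge(1-\ve^2)\log M-1 .
\end{equation}

We need a standard property of random bases (compare~\cite{HLSW04,FHS13}). Appendix~\ref{app} contains a proof.

\begin{lemma}\label{lem:bases}
For every $K\ge2$ there are $\beta\in(0,1/K]$ and $k_0\ge1/\beta$ with the following property. For every $k\ge k_0$, the space $\mathbb C^k$ has orthonormal bases $\{\ket{e^x_y}\}_y$, $x=1,\dots,K$, such that
\begin{equation}\label{eq:bases}
\sum_{x=1}^K\sum_{y\in Y_x}\proj{e^x_y}\le2\cdot\one\qquad\text{whenever all }|Y_x|\le\beta k .
\end{equation}
\end{lemma}

We call a register with such bases a \emph{$K$-lock}. The vector $\ket{e^x_y}$ stores the \emph{content} $y$ under the \emph{key} $x$. We use the letter $e$ for the bases of every lock. For classical random variables, write $p_g(y|\Omega)=\EE\max_y\Pr(y|\Omega)$ for the optimal guessing probability.

\begin{lemma}\label{lem:lock}
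Suppose that $\Pr(y|\Omega,x)=\bra{e^x_y}\xi_\Omega\ket{e^x_y}$, where the state $\xi_\Omega$ of a lock does not depend on $x$. Then $p_g(y|\Omega,x)\le2p_g(x|\Omega)$.
\end{lemma}
\begin{proof}
Equation~\eqref{eq:bases} for singletons gives $\sum_x\max_y\Pr(y|\Omega,x)\le2$. Hence
$\sum_x\Pr(x|\Omega)\max_y\Pr(y|\Omega,x)\le2\max_x\Pr(x|\Omega)$. Average over $\Omega$.
\end{proof}

\section{The hierarchy of assisted coherence distillation}\label{sec:hierarchy}

\subsection{Free operations in distributed scenarios}\label{sec:classes}

A protocol of local operations and classical communication (LOCC) is a finite tree. At each inner node one party applies an instrument and announces the outcome. The map accumulated at a node is a product of two local completely positive maps. The \emph{effect} of such a local map $\cE$ is $\cE^\dagger(\one)$. We use the following classes~\cite{CSR16,SRBL17,YVH21}.
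\begin{itemize}
\item $\LICC$: LOCC protocols in which both parties use incoherent Kraus operators.
\item $\LQICC$: LOCC protocols in which Bob uses incoherent Kraus operators.
\item $\SI$: channels with product Kraus operators, both factors being incoherent.
\item $\SQI$: channels with product Kraus operators, Bob's factor being incoherent.
\item $\QIP$: channels preserving the set of states with $\sigma=\Delta_B(\sigma)$.
\end{itemize}
The subclasses $\LICC_r$ and $\LQICC_r$ allow $r$ alternating turns, each ending in one message. The last turn is Alice's, and Bob then applies a final local operation.

\subsection{Framework and main result}

Following~\cite{HFW21}, let $C^\ve_{d,\cF}(\rho)$ be the largest $\log M$ such that an operation in $\cF$ turns $\rho$ into a state whose marginal $\omega$ at Bob satisfies $\bra{\Psi_M}\omega\ket{\Psi_M}\ge1-\ve^2$. The asymptotic rate is
\[
C^\infty_\cF(\rho)=\lim_{\ve\to0}\liminf_{n\to\infty}\frac1nC^\ve_{d,\cF}(\rho^{\ox n}).
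\]

\begin{theorem}[Unbounded separations]\label{thm:main}
Let $(\cF,\cF')$ be one of the pairs
\[
(\LQICC_r,\LICC_{r+1})\ \ (r\ge1),\quad(\LICC,\LQICC),\quad(\LQICC,\SI),\quad(\SQI,\QIP).
\]
For every $\delta\in(0,1)$ there is a full-rank separable state $\rho_{AB}$, in a finite dimension depending on $\delta$ and on the pair, such that
\[
C^\infty_{\cF'}(\rho)=D(\rho\|\Delta_B(\rho))\ge1-\delta,
\]
while for all $n\ge1$ and $\ve\in[0,1)$,
\begin{equation}\label{eq:main}
C^\ve_{d,\cF}(\rho^{\ox n})\le\frac{\delta n+1}{1-\ve^2}.
\end{equation}
In particular, $C^\infty_\cF(\rho)\le\delta$.
\end{theorem}

The proof has four parts, given in Section~\ref{sec:separations}. The first three rest on Proposition~\ref{prop:reduction}, and the two middle ones also need Proposition~\ref{prop:guess}.

\begin{remark}
In~\cite{HFW21} the local operations of $\LICC$ and $\LQICC$ are taken to be MIO. Our converses allow maximally incoherent instruments, and the restricted parties in our protocols use only incoherent Kraus operators. The theorem therefore holds in both conventions.
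\end{remark}

\begin{remark}
Let $\ell^\ve_\cF$ be the assisted extractable randomness of~\cite{HFW21}. It is proved there that $\ell^\ve_\cF(\rho^{\ox n})=nD(\rho\|\Delta_B(\rho))+O(\sqrt n)$ for all five classes and fixed $\ve\in(0,1)$. For the state of Section~\ref{sec:top} and each $\cF\in\{\LICC,\LQICC,\SI,\SQI\}$, we obtain
\[
\limsup_{n\to\infty}\frac{C^\ve_{d,\cF}(\rho^{\ox n})}{\ell^\ve_\cF(\rho^{\ox n})}\le\frac{\delta}{(1-\delta)(1-\ve^2)}.
\]
Thus the identity $C^\ve_{d,\QIP}=\ell^\ve_{\QIP}$ does not extend to these classes, even up to a constant factor.
\end{remark}

\section{Relation between assisted distillation and single-copy guessing}\label{sec:reduction}

\subsection{States associated with a product test}

A \emph{product test} is a family of projectors $P_{v,u}=P^A_{v,u}\ox P^{B_0}_v$ on $AB_0$, of equal rank and summing to $\one$. Here $u\in\{1,\dots,U\}$, and Bob's factor does not depend on $u$. Give Bob a further register $B_1$ of $U$ qubits, and set
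\[
\Gamma_u=Z^{\ox(u-1)}\ox X\ox\one^{\ox(U-u)} .
\]
These Pauli operators anticommute and have zero diagonal. For $\gamma\in(0,1)$, the \emph{state of the test} is
\begin{equation}\label{eq:state}
\rho_{AB}=\frac1{|AB|}\Big(\one+(1-\gamma)\sum_{v,u}P_{v,u}\ox\Gamma_u\Big),\qquad B=B_0B_1 .
\end{equation}
It is a mixture of product states indexed by a \emph{label} $\ell$. With probability $\gamma$, the label is $*$ and the state is $\pi$. We call such a copy a \emph{decoy}. Otherwise the label is a uniform pair $(v,u)$ and the state is
\[
\frac{P_{v,u}}{\tr P_{v,u}}\ox\frac{\one+\Gamma_u}{|B_1|}.
\]
So $\rho$ is separable and has full rank.

\begin{lemma}[Achievability]\label{lem:ach}
We have $D(\rho\|\Delta_B(\rho))=1-h(\gamma/2)$. If the test is measured on each copy and Bob learns $u$, then he attains this rate by incoherent operations.
\end{lemma}
\begin{proof}
The sum in~\eqref{eq:state} is a traceless Hermitian unitary annihilated by $\Delta_B$. This gives $\Delta_B(\rho)=\pi$ and the stated value. Given $u$, the register $B_1$ is in the state $(\one+(1-\gamma)\Gamma_u)/|B_1|$. Controlled-$Z$ gates turn $\Gamma_u$ into $X$ on qubit $u$. That qubit then has $C_r=1-h(\gamma/2)$, which is distillable by~\cite{WY16}.
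\end{proof}

\subsection{Reduction to a single copy}

Consider an LOCC distillation protocol on $\rho^{\ox n}$. Append a last step in which Bob measures his output in the Fourier basis and announces the result. This step is incoherent. The \emph{induced protocol} acts on one copy of $AB_0$ as follows.
\begin{enumerate}
\item A uniform index $i\in\{1,\dots,n\}$ and independent labels $\ell_{-i}=(\ell_j)_{j\ne i}$ are drawn and announced.
\item The parties prepare the product states with these labels in the positions $j\ne i$. In position $i$ they put the input on $AB_0$ and $\pi$ on $B_1$.
\item They run the $n$-copy protocol.
\end{enumerate}
This is an LOCC protocol, but step 2 creates coherence. Let $T$ be its full transcript, including $(i,\ell_{-i})$, on the input $P_{v,u}/\tr P_{v,u}$ with $(v,u)$ uniform.

\begin{proposition}[Converse]\label{prop:reduction}
Suppose that an LOCC protocol, in which Bob's instruments are maximally incoherent, distills $\Psi_M$ from $\rho^{\ox n}$ with error $\ve$. Then its induced protocol satisfies
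\[
(1-\ve^2)\log M\le1+3n\sqrt{p_g(u|T,v)} .
\]
\end{proposition}
\begin{proof}
Let $\mathsf P$ be the joint law of the labels $\ell=(\ell_1,\dots,\ell_n)$ and the final node $t$ of the $n$-copy protocol. Let $\mathsf Q$ be their law when every $B_1$ is replaced by $\pi$. Under $\mathsf Q$ the average input is maximally mixed, so Bob's distilled state is diagonal. By~\eqref{eq:test} and data processing,
\[
(1-\ve^2)\log M-1\le D(\mathsf P\|\mathsf Q).
\]

On decoys put $v_i=u_i=*$ and $\Gamma_*=0$. Insert the states of the registers $B_0$ into Bob's effect at $t$, and normalize the resulting positive operator on $B_1^n$ to a state $\chi$. This state depends only on $(t,v_1,\dots,v_n)$. Alice's factor cancels from the likelihood ratio. Hence, on the support of $\mathsf P$,
\[
\frac{\mathsf P(\ell,t)}{\mathsf Q(\ell,t)}=\tr\Big[\chi\bigotimes_{i=1}^n(\one+\Gamma_{u_i})\Big]=\prod_{i=1}^n\big(1+\tr\chi_i\Gamma_{u_i}\big).
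\]
Here $\chi_i$ is the normalized marginal on position $i$ of $\chi\,\big(\bigotimes_{j<i}(\one+\Gamma_{u_j})\ox\one\big)$. It is a state determined by $(t,\ell_{-i},v_i)$.

Condition on these data, with $v_i\ne*$, and let $w$ be the conditional law of $u_i$ under $\mathsf P$. Anticommutation gives $(\sum_uw(u)\Gamma_u)^2=\sum_uw(u)^2\,\one$. Therefore
\[
\sum_uw(u)\log(1+\tr\chi_i\Gamma_u)\le\log e\cdot\Big\|\sum_uw(u)\Gamma_u\Big\|\le\log e\cdot\sqrt{\max_uw(u)} .
\]
Decoys contribute zero. By Jensen's inequality, $D(\mathsf P\|\mathsf Q)\le n\log e\cdot\sqrt{p'}$. Here $p'$ is the optimal probability of guessing $u_i$ from $(i,t,\ell_{-i},v_i)$, for uniform $i$ and conditioned on $\ell_i\ne*$. The induced protocol differs from this experiment only in replacing $(\one+\Gamma_{u_i})/|B_1|$ by $\pi$. Since $(\one+\Gamma_u)/|B_1|\le2\pi$, we have $p'\le2p_g(u|T,v)$. Finally, $\sqrt2\log e<3$.
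\end{proof}

\section{Separations between the free operation classes}\label{sec:separations}

We now prove Theorem~\ref{thm:main}. Fix $\gamma\in(0,1)$ with $h(\gamma/2)\le\delta/2$.

\subsection{One additional message}\label{sec:rounds}

Take registers $L_0,\dots,L_r$, where $|L_0|=K$ and $L_l$ is an $|L_{l-1}|$-lock for $l\ge1$. Alice holds $L_l$ when $r-l$ is even, and Bob holds the others. The test projects onto the vectors
\[
\ket{x_0}\ox\ket{e^{x_0}_{x_1}}\ox\cdots\ox\ket{e^{x_{r-1}}_{x_r}},\qquad v=(x_0,\dots,x_{r-1}),\quad u=x_r .
\]
The parties can read the registers one after another with $r+1$ messages. So Lemma~\ref{lem:ach} applies to $\LICC_{r+1}$.

For the converse, consider the protocol induced by an $\LQICC_r$ protocol. Turn $l$ belongs to the owner of $L_l$. Let $T_j$ be the transcript after turn $j$, with $T_0$ the initial announcement, and put $p_{l,j}=p_g(x_l|T_j,x_0,\dots,x_{l-1})$.

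Averaging over $x_r,\dots,x_{l+1}$ makes the registers after $L_l$ maximally mixed. Hence the law of $x_l$, given a node and $x_0,\dots,x_{l-1}$, depends on the node only through the effect of the owner of $L_l$. It does not change when the other party acts. Thus $p_{l-1,l}=p_{l-1,l-1}$ and $p_g(u|T,v)=p_{r,r}$.

For $l\ge1$ this law has the form $\bra{e^{x_{l-1}}_{x_l}}\xi\ket{e^{x_{l-1}}_{x_l}}$. The state $\xi$ comes from the owner's effect by inserting the states of $L_{l-2},L_{l-4},\dots$, which do not involve $x_{l-1}$. Lemma~\ref{lem:lock} gives $p_{l,l}\le2p_{l-1,l}$. Altogether,
\[
p_g(u|T,v)\le2^rp_{0,0}=2^r/K .
\]
For $K\ge9\cdot2^r/\delta^2$, Proposition~\ref{prop:reduction} yields~\eqref{eq:main}.

\subsection{LICC versus LQICC, and LQICC versus SI}\label{sec:middle}

Let $K=2^q\ge2$, and take $\beta,k_0$ from Lemma~\ref{lem:bases}. Let $k=2^N\ge\max\{k_0,K\}$. The main register is $S=S_1S_2$, where $|S_1|=K$ and $S_2$ consists of $N$ qubits. Equip $S_2$ with the $K$ bases of Lemma~\ref{lem:bases}. We declare the \emph{reference basis of the register $S$} to be
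\begin{equation}\label{eq:ref}
\ket z=\ket s_{S_1}\ox\ket{e^s_\theta}_{S_2},\qquad z=(s,\theta).
\end{equation}
Equivalently, one may keep the computational basis and conjugate the states below by a fixed unitary on $S$. Let $\ket{f_x}=K^{-1/2}\sum_se^{2\pi\mathrm isx/K}\ket s$ be the Fourier basis of $S_1$.

Let $y$ range over the $N$-qubit Clifford group modulo phases. For $b\in\{0,1\}^q$ define
\begin{equation}\label{eq:Pi}
\Pi_{y,b}=y\,(\proj b\ox\one)\,y^\dagger=\frac1K\sum_{c\in\{0,1\}^q}(-1)^{b\cdot c}\,yZ^cy^\dagger ,
\end{equation}
where $\proj b$ and $Z^c$ act on the first $q$ qubits of $S_2$. Let $L$ be a $K$-lock whose contents are the elements $y$, and let $L'$ be another $K$-lock, with keys indexed by $b$. We use two tests.

\begin{itemize}
\item \textbf{Test I.} Alice holds $S$ and Bob holds $B_0=L$. The projectors are
\[
\proj{f_x}\ox\Pi_{y,b}\ox\proj{e^x_y}_L,\qquad v=(x,y),\quad u=b .
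\]
\item \textbf{Test II.} Bob holds $B_0=S$ and Alice holds $LL'$. The projectors are
\[
\proj{f_x}\ox\Pi_{y,b}\ox\proj{e^x_y}_L\ox\proj{e^b_u}_{L'},\qquad v=(x,y,b).
\]
\end{itemize}
Summing over $u$ (in Test II), then $b$, then $y$, then $x$ gives $\one$. So both are product tests. We call the owner of $S$ the \emph{holder} and the other party the \emph{partner}.

Test I can be measured in $\LQICC$. Alice measures $S_1$ and announces $x$. Bob reads $L$ and announces $y$. Alice then measures $S_2$ and announces $b$. Test II can be measured in $\SI$. Choose an orthonormal product basis of the range of each projector, and use the corresponding bras as Kraus operators. In both cases Lemma~\ref{lem:ach} gives the rate claimed for $\cF'$.

The converses follow from the next statement, which is proved in Section~\ref{sec:stopped}.

\begin{proposition}\label{prop:guess}
Let $N$ be sufficiently large, depending only on $K$ and $\gamma$. Consider any LOCC protocol on any number of copies of the state of Test I or Test II, in which the holder's instruments are maximally incoherent. Then the induced protocol satisfies
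\[
p_g(b|T,x,y)\le7K^{-1/4}.
\]
\end{proposition}

For Test I under $\LICC$, this bounds $p_g(u|T,v)$ directly. For Test II under $\LQICC$, we have $\Pr(u|T,x,y,b)=\bra{e^b_u}\xi\ket{e^b_u}$. Here $\xi$ is obtained by inserting $\ket{e^x_y}$ into Alice's final effect and normalizing, so it does not depend on $b$. Lemma~\ref{lem:lock} then gives $p_g(u|T,v)\le14K^{-1/4}$. In both cases Proposition~\ref{prop:reduction} implies
\[
(1-\ve^2)\log M\le1+12K^{-1/8}n .
\]
Choosing $K\ge(12/\delta)^8$, and then $N$ large, proves~\eqref{eq:main} for the two middle pairs.

\begin{remark}
Test II can also be measured by unrestricted LOCC. The gap between $\LQICC$ and $\SI$ is thus caused by Bob's lack of coherence during the interaction. It does not use separable measurements outside LOCC.
\end{remark}

\subsection{SQI versus QIP}\label{sec:top}

This separation uses partial transposition, in the spirit of~\cite{Rai01}.

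\begin{lemma}\label{lem:pt}
Suppose that the partial transpose $\tilde\rho=\rho^{T_A}$ is positive. Then, for $\cF\in\{\LICC,\LQICC,\SI,\SQI\}$,
\[
(1-\ve^2)\,C^\ve_{d,\cF}(\rho^{\ox n})\le1+nD(\tilde\rho\|\Delta_B(\tilde\rho)).
\]
\end{lemma}
\begin{proof}
After Alice's output is discarded, the operation has the form $\sigma\mapsto\sum_t\mathcal B_t(\tr_A[(A_t\ox\one)\sigma])$. Here $A_t\ge0$, and each $\mathcal B_t$ is completely positive and preserves diagonal operators. Replace each $A_t$ by its transpose. The condition $\sum_tA_t\ox\mathcal B_t^\dagger(\one)=\one$ is preserved, so the result is a channel. It sends $\tilde\rho^{\ox n}$ to the original output and $\Delta_B(\tilde\rho)^{\ox n}$ to a diagonal state. Apply~\eqref{eq:test} and data processing.
\end{proof}

On $\mathbb C^d\ox\mathbb C^d$ take
\[
\rho=\frac1{d^2}\Big(\one+(1-\gamma)\sum_{i\ne j}\ket{ij}\bra{ji}\Big)=\gamma\pi+(1-\gamma)\,\EE\,\proj\varphi^{\ox2},
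\]
where $\ket\varphi$ is a uniform superposition with independent uniform phases. This state is separable and has full rank. It satisfies $\Delta_B(\rho)=\Delta_B(\tilde\rho)=\pi$ and
\[
D(\rho\|\pi)=(1-1/d)(1-h(\gamma/2)),
\]
which is the $\QIP$ rate by~\cite{HFW21}. The state $\tilde\rho$ differs from $\pi$ only on the block spanned by the vectors $\ket{ii}$. This block has dimension $d$ and weight $1/d$, so $D(\tilde\rho\|\pi)\le(\log d)/d$. For large $d$, Lemma~\ref{lem:pt} gives the last case of Theorem~\ref{thm:main}.

\section{Coherence of a stopped protocol}\label{sec:stopped}

It remains to prove Proposition~\ref{prop:guess}. Let $\cN$ be a channel from $S$ to a system $O$ with reference basis $\{\ket j\}$. With $z$ uniform over the basis~\eqref{eq:ref}, put $\omega_z=\cN(\proj z)$ and $\bar\omega=\cN(\pi)$. Define
\begin{equation}\label{eq:g}
g(\cN)=\EE_z\,C_r(\omega_z)-C_r(\bar\omega)=\EE_z\big[D(\omega_z\|\bar\omega)-D(\Delta(\omega_z)\|\Delta(\bar\omega))\big].
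\end{equation}
The second equality follows by writing both sides in terms of entropies. Thus $g$ is the coherence lost when $z$ is forgotten.

The proof has three steps. Lemma~\ref{lem:budget} bounds $g$ for a stopped protocol, uniformly in $n$ and $N$. Lemma~\ref{lem:split} shows that a channel with bounded $g$ cannot both single out $x$ and preserve the quantum information in $S_2$. A suitable stopping rule then shows that guessing $b$ requires both.

\subsection{A coherence budget for every stopping rule}

In Test II we average over $u$. This leaves $L'$ maximally mixed, and we treat it as an ancilla of the partner. In both tests the induced protocol then acts on $SL$. We count its initial announcement as a step of the holder.

For a node $t$, let $\cE_t$ be the accumulated map from $S$ to the holder's memory, and let $E_t$ be its effect. Let $F_t$ be the partner's effect on $L$. Nodes with $E_t=0$ or $F_t=0$ never occur and are deleted.

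A \emph{stopping rule} $\tau$ is a set of non-root nodes that meets every path from the root to a leaf exactly once. A \emph{snapshot} at $\tau$ is a channel
\begin{equation}\label{eq:snap}
\cN(\cdot)=\sum_{t\in\tau}\frac{\tr F_t}{|L|}\,\proj t\ox\tilde\cE_t(\cdot).
\end{equation}
Here $\tilde\cE_t$ is a completely positive map with an extra classical output, and it reduces to $\cE_t$ when that output is discarded. So $\cN$ runs the protocol with $L$ maximally mixed, stops at $\tau$, and outputs the transcript, the holder's memory and some classical data.

\begin{lemma}[Budget]\label{lem:budget}
If the holder's instruments in the $n$-copy protocol are maximally incoherent, then every stopping rule of the induced protocol has a snapshot with
\[
g(\cN)\le g_0:=(2q+1)/\gamma .
\]
\end{lemma}
\begin{proof}
For each $(i,\ell_{-i})$, the rule $\tau$ specifies a set $\tau_{i,\ell_{-i}}$ of stopping nodes in the $n$-copy tree. Run the $n$-copy protocol on $\rho^{\ox n}$ and condition on all labels $\ell$. For each decoy $j$, extend the maximally mixed state of its register $S$ to $\EE_z\proj z_{Z_j}\ox\proj z_S$, with a classical register $Z_j$.

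Maintain a set $J$ of indices, which initially contains all decoys. On arriving at a node $t$, remove from $J$ every $i$ with $t\in\tau_{i,\ell_{-i}}$, one at a time in increasing order. Every decoy is removed exactly once. Let $\Theta$ be the value of $C_r$ on the joint state of $(Z_j)_{j\in J}$ and the holder's memory, conditioned on $\ell$ and the current node. It has the following properties.
\begin{itemize}
\item Initially $\Theta\le(2q+1)n$. A decoy contributes zero. On any other copy, the holder's state $\alpha$ has $C_r(\alpha)\le D(\alpha\|\pi)\le q+q+1$. The three terms come from $S_1$, from $S_2$, and from $B_1$ if the holder is Bob.
\item A step of the partner leaves $\Theta$ unchanged. Given $\ell$ and the node, the partner's state is in tensor product with the holder's memory and the $Z_j$.
\item A step of the holder does not increase $\Theta$ on average, because the instrument is maximally incoherent.
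\end{itemize}
Let $d_i$ be the decrease of $\Theta$ when $i$ is removed. Since $\Theta\ge0$, summing all changes along the protocol gives
\begin{equation}\label{eq:sum}
\gamma\sum_{i=1}^n\EE[d_i\,|\,\ell_i=*]\le(2q+1)n .
\end{equation}

When $\ell_i=*$, the set $J$ just after the removal of $i$ is determined by $i$, $\ell_{-i}$ and the stopping node. Take the registers $Z_j$ indexed by this set as the extra output in~\eqref{eq:snap}. On a uniformly random input $\ket z$, the resulting channel reproduces the experiment above, for uniform $i$ and conditioned on $\ell_i=*$, with $Z_i=z$. The first expression in~\eqref{eq:g} is therefore $\frac1n\sum_i\EE[d_i\,|\,\ell_i=*]$. Now use~\eqref{eq:sum}.
\end{proof}

\subsection{Channels with a bounded budget}

Let $\Phi$ be the standard maximally entangled state of $S_2$ and a reference system $R$.

\begin{lemma}\label{lem:split}
For every $K$ and $g_0$ there is a constant $\Lambda$, independent of $N$ and $O$, with the following property. Let $g(\cN)\le g_0$, and let $Q$ be a diagonal projector on $O$. Let $W$ be a Hermitian operator on $RO$ with
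\[
\|W\|\le1,\qquad W=QWQ,\qquad\tr_RW^2\le\zeta\,\one_O .
\]
Then, for every $x$,
\begin{equation}\label{eq:split}
\tr\big[W\,(\cN\ox\mathrm{id}_R)(\proj{f_x}\ox\Phi)\big]\le\sqrt{2\tr Q\bar\omega}+\sqrt{K\Lambda\zeta}+\frac1K .
\end{equation}
\end{lemma}

\begin{proof}
We split the output into three parts. On the first, the basis label $j$ confines $z$ to a short list. On the second, the whole system $O$ holds a bounded amount of information about $z$. The third is small.

\emph{Step 1: a threshold.} Draw $z$ uniformly, and then $j$ with probability $\bra j\omega_z\ket j$. Put
\[
\iota(z,j)=\log\frac{\bra j\omega_z\ket j}{\bra j\bar\omega\ket j},\qquad\mu(a)=\EE\big[\iota\cdot1_{\{0<\iota\le a\}}\big],
\]
with $\iota=-\infty$ when the numerator vanishes. Choose $a_0\ge\log(K/\beta)$, depending only on $K$ and $g_0$, such that $2^{1-a_0/2}+2(g_0+1)/a_0\le K^{-3}/2$. Summing a geometric series for each value of $\iota$ gives $\sum_{l\ge0}\mu(2^la_0)/(2^la_0)\le2$. So some $a=2^la_0$ with $0\le l<8K^3$ has $\mu(a)/a\le K^{-3}/4$. For this $a$,
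\begin{equation}\label{eq:a}
2^{1-a/2}+\frac{2(g_0+1+\mu(a))}{a}\le K^{-3}.
\end{equation}
Define $\Lambda$ by $\log\Lambda=1+2^{8K^3}a_0$, so that $2^{1+a/2}\le\Lambda$.

Let $G_z$ project onto the vectors $\ket j$ with $\iota(z,j)>a$. Then $\tr G_z\bar\omega\le2^{-a}$. By Markov's inequality, each $\ket j$ lies in the range of $G_z$ for at most $2^{-a}Kk\le\beta k$ values of $z$.

\emph{Step 2: the part below the threshold.} Put
\[
\omega'_z=(\one-G_z)\omega_z(\one-G_z),\qquad\sigma_z=(\one-G_z)\bar\omega(\one-G_z).
\]
Apply data processing to the channel that measures $\{G_z,\one-G_z\}$ and dephases the first block. This gives
\[
D(\omega_z\|\bar\omega)\ge D(\omega'_z\|\sigma_z)+\sum_{j:\,\iota(z,j)>a}\bra j\omega_z\ket j\,\iota(z,j).
\]
Comparing with~\eqref{eq:g}, we get $\EE_zD(\omega'_z\|\sigma_z)\le g_0+\mu(a)$.

We now smooth, in the manner of~\cite{DR09}. Let $Y_z$ be the positive part of $\omega'_z-2^{a/2}\sigma_z$, and let $p\ge\tr Y_z$ be the weight of $\omega'_z$ on its support. Measuring that support gives $D(\omega'_z\|\sigma_z)\ge pa/2-1$, because the other outcome contributes at least $\min_{p'\in[0,1]}p'\log p'\ge-1$. Hence $\EE_z\tr Y_z\le2(g_0+1+\mu(a))/a$.

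Next, $\sigma_z\le2\bar\omega+2G_z\bar\omega G_z$, the difference being $(\one+G_z)\bar\omega(\one+G_z)$. Using~\eqref{eq:a}, we obtain
\begin{equation}\label{eq:dom}
\omega'_z\le\Lambda\bar\omega+Y'_z,\qquad Y'_z:=Y_z+2^{1+a/2}G_z\bar\omega G_z,\qquad\EE_z\tr Y'_z\le K^{-3}.
\end{equation}

\emph{Step 3: splitting the purification.} Let $V:S\to OO'$ be a Stinespring isometry of $\cN$. Set $H_z=\Lambda\bar\omega+Y'_z$ and $\ket{\psi'_z}=(\one-G_z)V\ket z$. The vector $\psi'_z$ has marginal $\omega'_z\le H_z$ on $O$. With inverses taken on the support, define
\[
\ket{\psi^1_z}=G_zV\ket z,\qquad\ket{\psi^2_z}=\Lambda\bar\omega H_z^{-1}\ket{\psi'_z},\qquad\ket{\psi^3_z}=Y'_zH_z^{-1}\ket{\psi'_z}.
\]
These vectors sum to $V\ket z$. Recall that $0\le Y\le H$ implies $YH^{-1}Y\le Y$. So the marginals of $\psi^2_z$ and $\psi^3_z$ on $O$ are at most $\Lambda\bar\omega$ and $Y'_z$, respectively.

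For each $s$, let $\ket{\Xi_s}=V\ket s\ket\Phi$. Expand $\ket\Phi$ in the basis $e^s$, with a bar denoting complex conjugation. Then $\Xi_s=\Xi^1_s+\Xi^2_s+\Xi^3_s$, where
\[
\ket{\Xi^m_s}=k^{-1/2}\sum_\theta\ket{\bar e^s_\theta}_R\ox\ket{\psi^m_{(s,\theta)}} .
\]
The state in~\eqref{eq:split} is purified by $\sum_sc_s\Xi_s$, with $c_s=\langle s|f_x\rangle$ and $|c_s|^2=1/K$. The left side of~\eqref{eq:split} is therefore at most $\sum_{m=1}^3\|W\sum_sc_s\Xi^m_s\|$.

\emph{Step 4: the three terms.} We have $\Xi^1_s=\hat G_s\Xi_s$ for the projector $\hat G_s=\sum_\theta\proj{\bar e^s_\theta}\ox G_{(s,\theta)}$. These projectors are block diagonal in $j$ and commute with $Q$. In each block, $\hat G_s$ projects onto at most $\beta k$ vectors of the basis $\bar e^s$. So~\eqref{eq:bases} gives $\|\sum_s\hat G_s\|\le2$. By the Cauchy--Schwarz inequality,
\[
\Big\|W\sum_sc_s\Xi^1_s\Big\|^2\le\Big\|\sum_s\hat G_s\,c_sQ\Xi_s\Big\|^2\le\frac2K\sum_s\|Q\Xi_s\|^2=2\tr Q\bar\omega .
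\]
For the second term, a positive operator on $RO$ is at most $k$ times its pinching in a basis of $R$. Hence the marginal of $\Xi^2_s$ on $RO$ is at most $\Lambda\one_R\ox\bar\omega$, and
\[
\|W\Xi^2_s\|^2\le\Lambda\tr[W^2(\one\ox\bar\omega)]\le\Lambda\zeta .
\]
By the triangle inequality, the second term is at most $\sqrt{K\Lambda\zeta}$. For the third term, \eqref{eq:dom} gives
\[
\Big\|\sum_sc_s\Xi^3_s\Big\|^2\le\sum_s\|\Xi^3_s\|^2\le K\,\EE_z\tr Y'_z\le K^{-2}.
\]
Adding the three bounds proves~\eqref{eq:split}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:guess}}

Put $\kappa=K^{-1/4}$ and fix an optimal guess $\hat b(T,x,y)$. The probability of the labels $(x,y,b)$ and of passing through the node $t$ is
\[
\Pr(x,y,b,t)=\frac{\tr[E_t(\proj{f_x}\ox\Pi_{y,b})]}{Kk}\cdot\frac{\bra{e^x_y}F_t\ket{e^x_y}}{|L|}.
\]
Consequently,
\[
\Pr(t)=\frac{\tr E_t}{Kk}\,\frac{\tr F_t}{|L|},\quad
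\Pr(x|t)=\frac{\tr[E_t(\proj{f_x}\ox\one)]}{\tr E_t},\quad
\Pr(y|x,t)=\frac{\bra{e^x_y}F_t\ket{e^x_y}}{\tr F_t}.
\]
Let $\phi_t(x)$ be the largest mass that $\Pr(\cdot|x,t)$ gives to a set of at most $\beta|L|$ contents $y$. By~\eqref{eq:bases}, $\sum_x\phi_t(x)\le2$. Under the law $\Pr(t)$ of the transcript, $F_t/\tr F_t$ is a martingale. Since $\phi_t(x)$ is a convex function of it, $\phi_t(x)$ is a submartingale for each fixed $x$. Only the holder's steps change $\Pr(x|t)$, and only the partner's steps change $\phi_t(x)$.

For each $x$, let $\tau_x$ stop at the first node where $\phi_t(x)>\kappa$ or $\Pr(x|t)>\kappa^2$, and at the leaf if there is no such node. Neither condition holds at the root. The nodes of $\tau_x$ are of three types:
\begin{itemize}
\item[(a)] nodes with $\phi_t(x)>\kappa$;
\item[(b)] nodes with $\phi_t(x)\le\kappa$ and $\Pr(x|t)>\kappa^2$;
\item[(c)] leaves where neither condition holds.
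\end{itemize}
We split the event $\hat b=b$ according to the type of the node in $\tau_x$, where $x$ is the true key.

\emph{Type (a).} Such a node is reached by a step of the partner, so $\Pr(x|t)\le\kappa^2$ still holds. By Markov's inequality and optional stopping, this case has probability at most
\begin{equation}\label{eq:typea}
\kappa^2\sum_x\Pr[\phi_{\tau_x}(x)>\kappa]\le\kappa\sum_x\EE\,\phi_T(x)\le2\kappa .
\end{equation}

\emph{An operator for types (b) and (c).} At such a node, call $y$ \emph{light} if $\Pr(y|x,t)\le1/(\beta|L|)$. Fewer than $\beta|L|$ contents are not light. They have conditional probability at most $\phi_t(x)\le\kappa$, and so contribute at most $\kappa$ in total.

Given $(t,x,y)$, the partner's state is independent of $b$ and is in tensor product with the holder's memory. The rest of the protocol, followed by the guess, thus acts as a measurement $\{M^{t,x,y}_b\}_b$ on that memory. Define
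\[
W_{t,x}=\sum_{y\text{ light}}\Pr(y|x,t)\sum_b\Big(\Pi_{y,b}-\frac{\one}K\Big)^{\!\top}_R\ox M^{t,x,y}_b .
\]
Let $\cN_x$ be a snapshot at $\tau_x$ given by Lemma~\ref{lem:budget}, and put $\Omega_x=(\cN_x\ox\mathrm{id}_R)(\proj{f_x}\ox\Phi)$. Let $W^{(b)}_x$ and $W^{(c)}_x$ be the sums of $\proj t\ox W_{t,x}$ over the nodes of the respective types, acting trivially on the extra classical output. We have $\tr_R[\Pi_R^\top\Phi]=\Pi/k$ and $\sum_bM^{t,x,y}_b=\one$. So the probability of a correct guess with type (b) or (c) and light $y$ is at most
\begin{equation}\label{eq:light}
\frac1K+\frac1K\sum_x\tr\big[(W^{(b)}_x+W^{(c)}_x)\,\Omega_x\big].
\end{equation}

By~\eqref{eq:Pi}, we can write $W_{t,x}=\sum_\Sigma\Sigma\ox N_\Sigma$ with Hermitian $N_\Sigma$, where $\Sigma$ runs over the $k^2-1$ nontrivial Pauli strings. Each operator $\sum_b(-1)^{b\cdot c}M^{t,x,y}_b$ is a contraction. The Clifford group acts transitively on the nontrivial Pauli strings up to sign. Hence, for each $c\ne0$ and each $\Sigma$, exactly $|L|/(k^2-1)$ elements $y$ satisfy $yZ^cy^\dagger=\pm\Sigma$. It follows that
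\[
\sum_\Sigma\|N_\Sigma\|\le1,\qquad\|N_\Sigma\|\le\frac1{\beta(k^2-1)} .
\]
Therefore $\|W_{t,x}\|\le1$ and
\begin{equation}\label{eq:zeta}
\tr_RW_{t,x}^2=k\sum_\Sigma N_\Sigma^2\le\zeta\,\one,\qquad\zeta:=\frac{k}{\beta(k^2-1)} .
\end{equation}

\emph{Type (c).} At a leaf the guess is already determined, so the operators $M^{t,x,y}_b$ are scalars. Then $W_{t,x}$ acts on $R$ alone, and~\eqref{eq:zeta} gives $\|W_{t,x}\|\le\sqrt\zeta$. The terms $W^{(c)}_x$ contribute at most $\sqrt\zeta$ to~\eqref{eq:light}.

\emph{Type (b).} Let $Q_x$ project onto the nodes of type (b) in $\tau_x$. At these nodes $\Pr(t)\le\kappa^{-2}\Pr(x,t)$. Hence
\[
\tr Q_x\cN_x(\pi)\le\kappa^{-2}\Pr(x)=\kappa^{-2}/K=\kappa^2 .
\]
Lemma~\ref{lem:split} now gives $\tr W^{(b)}_x\Omega_x\le\sqrt2\,\kappa+\sqrt{K\Lambda\zeta}+1/K$.

Adding~\eqref{eq:typea}, the contents that are not light, and~\eqref{eq:light}, we find
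\[
p_g(b|T,x,y)\le(3+\sqrt2)\kappa+\frac2K+\big(1+\sqrt{K\Lambda}\big)\sqrt\zeta .
\]
The constants $\beta$ and $\Lambda$ depend only on $K$ and $\gamma$, and $\zeta\to0$ as $N\to\infty$. Since $1/K\le\kappa$ and $5+\sqrt2<7$, the right side is at most $7\kappa$ for large $N$. This proves Proposition~\ref{prop:guess} and completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\begin{remark}
Fix an integer $c$, and suppose that Alice also receives $cn$ free coherent bits in Test I. The only change in the proof is that $g_0$ becomes $(2q+1+c)/\gamma$. With $N$ now depending on $c$, the separation between $\LICC$ and $\LQICC$ survives this linear supply of coherence.
\end{remark}

\section{Conclusions}

Each inequality in the hierarchy~\eqref{eq:chain} can be strict by an unbounded factor, already on full-rank separable states. The identity $C^\infty_{\SI}=C^\infty_{\SQI}$ is therefore the only equality among these five rates that holds for all states. In particular, an assistant restricted to incoherent operations can be almost useless on a state for which an unrestricted assistant attains the relative entropy bound.

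Several questions remain. Our dimensions are very large, mainly because of the choice of threshold in Lemma~\ref{lem:split}. We do not know whether $\LICC$ and $\LQICC$ give different rates for two qubits, or how fast their ratio can grow with the dimension. We also have no formula for either rate on general mixed states. Finally, Lemma~\ref{lem:budget} uses little more than monotonicity and a decomposition of the noise into free states. It would be interesting to apply it to interactive protocols in other resource theories.

\appendix
\section{Proof of Lemma~\ref{lem:bases}}\label{app}

Choose the $K$ bases independently from the Haar measure, and put $m=\lfloor\beta k\rfloor$. It suffices to treat sets $Y_x$ of size exactly $m$. Let $V_x$ be the isometry whose columns are the vectors $\ket{e^x_y}$ with $y\in Y_x$. The operator $\sum_xV_xV_x^\dagger$ has the same norm as the block matrix $(V_x^\dagger V_{x'})_{x,x'}$. This norm is at most $2$ if $\|V_x^\dagger V_{x'}\|\le1/K$ for all $x\ne x'$.

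The unit sphere of $\mathbb C^m$ has a $1/4$-net with at most $9^{2m}$ points. The norm $\|V_x^\dagger V_{x'}\|$ is at most twice the largest value of $|\bra\varphi V_x^\dagger V_{x'}\ket\psi|$ over pairs of net points. For fixed $x\ne x'$, fixed sets and fixed net points, this value is distributed as the modulus of one coordinate of a random unit vector in $\mathbb C^k$. It exceeds $1/(2K)$ with probability $(1-1/(4K^2))^{k-1}$.

For $\beta\le1/2$ there are at most $2^{kh(\beta)}$ sets of size $m$. By the union bound, the probability of failure is at most
\[
K^2\big(2^{h(\beta)}81^{\beta}\big)^{2k}\Big(1-\frac1{4K^2}\Big)^{k-1}.
\]
Fix $\beta\le1/K$ so small that $(2^{h(\beta)}81^\beta)^2(1-1/(4K^2))<1$. The bound is then less than one for all sufficiently large $k$.\hfill$\square$

\end{document}
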